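# Random Walks Determine How Far Contractive Model Features Can Compress Grid Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

Model features compress a control problem into a linear action model. Lehnert and Littman bound the prediction errors of such a model by its one-step error, assuming that its transition matrices have spectral norm at most one. This paper asks how small the one-step error can be with $n$ features, for worst-case bounded state rewards, and presents three contributions. First, it proves a lower bound for arbitrary real-valued features in terms of the successor representation of the random policy. Second, it finds the optimal error on deterministic wrap-around grid worlds. When one-step rewards are fitted exactly and $n$ is large but sublinear in the number of states, the optimal squared error is $\Theta(1/n)$ on the line and $(\pi+o(1))/\ln n$ in the plane. In three or more dimensions it converges to the probability that a random walk never returns to its start. Third, it shows what is gained by allowing spectral norm $\rho>1$. On these grid worlds, a slight relaxation gives accurate return guarantees with a nearly optimal number of features. Over all problems with $k$ actions, the optimal squared error converges to $\max\{0,1-\rho^2/k\}$.

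**Keywords:** Reinforcement Learning, Successor Features, Linear Action Models, Lower Bounds, Random Walks

## 1. Introduction

A model-based reinforcement-learning (RL) agent predicts the rewards that a sequence of actions will produce. In a large state space it may do so with a linear action model (Yao and Szepesvári, 2012), which encodes each state as a feature vector and each action as a matrix. Lehnert and Littman (2019) show that learning successor features (SFs) yields such a model, and call the resulting representation *model features*. Their rollout bound grows only linearly with the rollout length. It rests on the assumption that every action matrix is a contraction in the Euclidean norm.

Such a bound is useful only if some small representation has a small one-step error. Their experiments fix the number of features, for example 80 features for 100 states, and reduce the error by gradient descent. The analysis does not say which errors are attainable with a given number of features.

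In this paper we show that the answer is governed by a random walk. Suppose the transition graph is an undirected Cayley graph, and random exploration needs about $\tau$ steps to discover $n$ distinct states. For worst-case rewards, the best mean squared error with $n$ features is then $n/\tau$, up to constant factors in the error and in $n$. For grid worlds of dimension at least two we also obtain the exact asymptotic constant.

The distinction between recurrent and transient walks (Pólya, 1921) thus becomes a limit on compression. On a planar grid with discount factor $0.9$, a value bound half as large as the trivial one can require $\min\{|\mathcal S|/64,\,10^{46}\}$ features. On a three-dimensional grid with discount factor at least $0.56$, the bound can be asymptotically trivial for every representation with $o(|\mathcal S|)$ features. We then determine how much of this loss is recovered by relaxing the contraction assumption.

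The lower bounds concern the one-step error and the guarantees derived from it. They do not say that a model with a poor guarantee must predict poorly.

## 2. Model Features and Their Error Bounds

We consider Markov decision processes (MDPs) with a state space $\mathcal S$, a set $\mathcal A$ of $k$ actions, and a discount factor $\gamma\in(0,1)$. Throughout, rewards depend only on the state and $r(s)\in[-1,1]$. We write $H=\gamma/(1-\gamma)$ and $x_+=\max\{x,0\}$. Vector norms are Euclidean, and matrix norms are spectral unless marked as Frobenius norms.

**Definition 1 (Model).** A *$\rho$-model* with $n$ features consists of a map $\phi:\mathcal S\to\mathbb R^n$, vectors $w^a\in\mathbb R^n$, and $n\times n$ matrices $P^a$ with $\|P^a\|\le\rho$. A 1-model is called *contractive*. With $W=\max_a\|w^a\|$ and the residual $\eta(s,a)=\mathbb E[\phi_{s'}\mid s,a]-(P^a)^\top\phi_s$, its errors are

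$$
\varepsilon_r=\sup_{s,a}|\phi_s^\top w^a-r(s)|,\qquad
\delta=W\sup_{s,a}\|\eta(s,a)\|,\qquad
\bar\delta=W\sup_s\Big(\frac1k\sum_a\|\eta(s,a)\|^2\Big)^{1/2}.
$$

The factor $W$ makes $\delta$ invariant under rescaling of the features, and $\bar\delta\le\delta\le\sqrt k\,\bar\delta$. The features may have any norm, and the matrices need not commute.

Telescoping the residuals along an action sequence gives the standard rollout bound

$$
\big|\phi_s^\top P^{a_1}\cdots P^{a_{T-1}}w^{a_T}-\mathbb E[r_T\mid s,a_1,\dots,a_T]\big|\le b_T:=\varepsilon_r+\delta\sum_{t=0}^{T-2}\rho^t. \tag{1}
$$

If $\gamma\rho<1$, the discounted return of every action sequence is therefore predicted to within $B_\rho/(1-\gamma)$, where

$$
B_\rho:=(1-\gamma)\sum_{T\ge1}\gamma^{T-1}b_T=\varepsilon_r+\frac{\gamma\,\delta}{1-\gamma\rho}. \tag{2}
$$

We call $B_\rho$ the *return guarantee*. The value 1 is trivial, since predicting zero already has error at most $1/(1-\gamma)$. The myopic model $\phi_s=r(s)$, $w^a=1$, $P^a=0$ has $\delta\le1$ and $B_0\le\gamma$.

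Lehnert and Littman (2019) state their results for the largest norm $\varepsilon_\psi$ of an SF residual. Their Assumption 1 requires SF matrices of the form $F^a=I+\gamma P^aF^\pi$ with $\|P^a\|\le1$. For the uniform policy, $F^\pi=(I-\frac\gamma k\sum_aP^a)^{-1}$ and the SF residual is $\gamma\,\eta(s,a)^\top F^\pi$. Hence

$$
\frac{\gamma}{1+\gamma}\,\delta\le W\varepsilon_\psi\le\frac{\gamma}{1-\gamma}\,\delta. \tag{3}
$$

For fixed $\gamma$, our rates for contractive models are thus also rates for $W\varepsilon_\psi$. By Eq. (3), the right-hand side of their value bound (their Theorem 4) is at least $B_1/(1-\gamma)$. The right-hand side of their rollout bound (their Theorem 3) is at least $b_T$, once its printed factor $1-\gamma$ is read as the $1+\gamma$ that their Lemma 2 supplies.

## 3. Random Walks Determine the Error of Model Features

Section 3.1 constructs models from weight functions, and Section 3.2 shows that weight functions also constrain every other model. Section 3.3 expresses both bounds through a random walk, and Section 3.4 evaluates them on grid worlds. All proofs appear in Appendix A.

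### 3.1 Reward Windows

An agent can represent its state by a map of the rewards around it, as in a predictive state representation (Littman et al., 2001). Each action shifts this map. An error arises when an unseen reward enters the map, and it can be reduced by fading rewards in gradually. A contraction cannot amplify a faded entry, so every increase in weight contributes to the residual.

**Lemma 1 (Reward Windows).** Let $I$ be an index set with a root $o$ and injective maps $\sigma_a:I\to I$. Suppose the functions $f_i:\mathcal S\to[-1,1]$ satisfy $f_o=r$ and $\mathbb E[f_i(s')\mid s,a]=f_{\sigma_ai}(s)$. If $\lambda:I\to[0,\infty)$ has $n$ nonzero values and $\lambda(o)=1$, then there is a $\rho$-model with $n$ features, $\varepsilon_r=0$, $W=1$, and

$$
\|\eta(s,a)\|^2\le\sum_{i\in I}\big(\lambda(i)-\rho\,\lambda(\sigma_ai)\big)_+^2\qquad\text{for all }s,a. \tag{4}
$$

### 3.2 A Lower Bound for Arbitrary Features

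A learned representation need not resemble a window. To constrain all representations, we use the fact that the same matrices must serve every region of the state space.

**Definition 2 (Patterns and Copies).** A *pattern* is a set $X$ of $N$ vertices and a set $E$ of labelled edges $(x,a,y)$, with at most one edge for each pair $(x,a)$. A *copy* of it in an MDP is a map $\iota:X\to\mathcal S$ such that, for every edge, action $a$ moves $\iota(x)$ to $\iota(y)$ with probability one. The *reward matrix* of copies $\iota_1,\dots,\iota_q$ is the $N\times q$ matrix with entries $R(x,j)=r(\iota_j(x))/\sqrt q$.

The counterpart of Eq. (4) on a pattern is the energy

$$
D_\rho(\lambda)=\frac1k\sum_{(x,a,y)\in E}\big(\lambda(y)-\rho\,\lambda(x)\big)_+^2 .
$$

**Definition 3 (Resistance Bound).** Let $\tau>0$. A number $g$ is a *resistance bound* at $(\rho,\tau)$ if there are numbers $g_x$, with mean at most $g$ over $X$, such that

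$$
\lambda(x)^2\le g_x\big(D_\rho(\lambda)+\|\lambda\|^2/\tau\big)\qquad\text{for all }x\in X\text{ and }\lambda:X\to[0,\infty). \tag{5}
$$

This condition involves only scalar functions, but it constrains vector-valued features.

**Theorem 1 (Dimension and Error).** Suppose an MDP contains copies of a pattern with reward matrix $R$, and $g$ is a resistance bound at $(\rho,\tau)$. Consider any $\rho$-model with $n$ features. If $RR^\top=I$, then

$$
\varepsilon_r+\sqrt g\,\bar\delta+\frac{ng}{\tau}\ \ge\ 1. \tag{6}
$$

If only $\operatorname{tr}RR^\top=N$ is assumed, then

$$
\varepsilon_r+\sqrt g\,\bar\delta+\sqrt{\frac{ng}{\tau}}\ \ge\ \frac1N\operatorname{tr}\big[(RR^\top)^{1/2}\big]. \tag{7}
$$

The three terms of Eq. (6) describe a trade-off. A model must mispredict rewards, mispredict transitions, or use on the order of $\tau/g$ features.

### 3.3 Connection to the Successor Representation

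Call a pattern *reversible* if it has as many edges from $x$ to $y$ as from $y$ to $x$, for all $x,y$. Let $P$ be the transition matrix of the uniformly random policy on the pattern, where an action without an edge leaves the vertex unchanged. With $\beta=\tau/(1+\tau)$, the Green function

$$
G=(I/\tau+I-P)^{-1}=\beta\sum_{t\ge0}\beta^tP^t \tag{8}
$$

is $\beta$ times the successor representation (Dayan, 1993) of that policy at discount $\beta$.

A *Cayley MDP* has a group $\Gamma$ as its state space, a generating set closed under inversion as its action set, and transitions $s\mapsto sa$. Run the random policy from the identity $o$, stopping before each step with probability $1-\beta$. This walk has mean length $\tau$. Let $V(\tau)$ be the expected number of distinct states it visits.

**Lemma 2.** On a reversible pattern, $\operatorname{tr}G/N$ is a resistance bound at $(1,\tau)$. On a Cayley MDP with $\Gamma$ finite or $\Gamma=\mathbb Z^d$, we have $G(x,x)=\tau/V(\tau)$. In that case, for each $n>V(\tau)$ there is a function $\lambda\ge0$ with at most $n$ nonzero values, $\lambda(o)=1$, and

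$$
D_1(\lambda)\le\Big(1-\frac{V(\tau)}n\Big)^{-2}\frac{V(\tau)}\tau. \tag{9}
$$

The rate $V(\tau)/\tau$ at which the walk discovers new states therefore controls both the upper and the lower bound.

**Theorem 2 (Cayley MDPs).** Fix the transitions of a finite Cayley MDP. Let $\bar\Delta_n$ be the supremum over rewards of the infimum of $\bar\delta$ over contractive models with at most $n$ features and $\varepsilon_r=0$. For every $\tau>0$,

$$
n\le\frac{V(\tau)}{12}\ \Longrightarrow\ \bar\Delta_n^2\ge\frac{V(\tau)}{12\,\tau},
\qquad\qquad
n\ge2V(\tau)\ \Longrightarrow\ \bar\Delta_n^2\le\frac{4V(\tau)}{\tau}.
$$

### 3.4 Grid Worlds

The wrap-around grid world has state space $\mathbb Z_m^d$ and $2d$ actions, each moving one cell along an axis. Let $p_d$ be the probability that simple random walk on $\mathbb Z^d$ never returns to its start. It is positive exactly when $d\ge3$ (Pólya, 1921), and $p_3=0.6594\ldots$ (Watson, 1939).

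The hard reward function uses the complementary sequences of Golay (1961). Start with $u=v=(1)$. Repeatedly replace $(u,v)$ by the concatenations $(u\,v,\ u\,(-v))$ until both have length $\ell$, a power of two with $4\ell\le m$. Let $c$ be the concatenation $u\,u\,v\,v$, indexed from zero and padded with ones to length $m$. The *Golay reward* is

$$
r(s)=c(s_1)\,c(s_2)\cdots c(s_d)\in\{-1,1\}.
$$

Unless stated otherwise, $\ell$ is as large as possible, so that $\ell>m/8$.

**Theorem 3 (Grid Worlds).** Fix $d$. Let $\Delta_n$ be the supremum over rewards on $\mathbb Z_m^d$ of the infimum of $\delta$ over contractive models with at most $n$ features and $\varepsilon_r=0$. As $n\to\infty$ with $n/m^d\to0$,

$$
\begin{aligned}
d=1:&\qquad \frac{8/27-o(1)}n\le\Delta_n^2\le\frac2n,\\[2pt]
d=2:&\qquad \Delta_n^2=\frac{\pi+o(1)}{\ln n},\\[2pt]
d\ge3:&\qquad \Delta_n^2=p_d+o(1).
\end{aligned}
$$

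The lower bounds hold for the Golay reward. They also hold in every MDP with $2d$ actions that contains a deterministic obstacle-free room of side $m$ carrying this reward.

One-hot features give an exact contractive model of the wrap-around grid with $n=m^d$. For $d\ge3$, the optimal error thus stays at $\sqrt{p_d}$ throughout the sublinear range and falls to zero only when $n$ is proportional to the number of states. This has the following consequences for the bounds of Section 2.

**Corollary 1.** Consider contractive models of $\mathbb Z_m^d$ with the Golay reward.

1. Fix $d\ge3$, and let $m\to\infty$ with $n=o(m^d)$. Then $B_1\ge1-o(1)$ if $H\ge p_d^{-1/2}$, and $b_T\ge1-o(1)$ if $T-1\ge p_d^{-1/2}$. For $d=3$ these conditions hold when $\gamma\ge0.56$ and $T\ge3$, respectively.
2. Let $d=2$, let $m\ge4$ be a power of two, and let $H\ge4$. Then $B_1\le1/2$ requires
$$
n\ge\min\Big\{\frac{m^2}{64},\ \frac{e^{\pi(H^2/2-5)}-1}{2H^2}\Big\}.
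$$
For $\gamma=0.9$, the second term exceeds $10^{46}$.

## 4. Relaxing the Norm Constraint

Eq. (2) needs only $\gamma\rho<1$, which leaves room for matrices that expand slightly. This section determines how much that room is worth.

### 4.1 Grid Worlds

An expanding matrix can amplify a faded reward without error. Window weights may then decay geometrically, and only the edge of the window contributes to the residual.

**Theorem 4 (Expanding Models).** Let $\varepsilon\in(0,1)$ and $\rho=2/(1+\gamma)$. For every reward on $\mathbb Z_m^d$ there is a $\rho$-model with $B_\rho\le\varepsilon$ and

$$
n\le C_d\Big(\frac1{1-\gamma}\ln\frac2{\varepsilon(1-\gamma)}\Big)^d,
$$

where $C_d$ depends only on $d$. Conversely, if $m\ge4(1+H)$, there is a reward for which every $\rho$-model with any $\rho<1/\gamma$ and $B_\rho\le1/4$ has $n\ge\frac12\big(H/(2d)\big)^d$.

On large grids and as $\gamma\to1$, a return guarantee of $1/4$ therefore takes $H^d$ features in the worst case, up to logarithmic factors. By Corollary 1, contractive models need $e^{\Omega(H^2)}$ features on sufficiently large planar grids, and a constant fraction of $|\mathcal S|$ in higher dimensions.

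### 4.2 Arbitrary Control Problems

In a general MDP, the number of relevant rewards can grow by a factor of $k$ per step. Squared window weights can decay without error only by a factor of $\rho^2$ per step. The next theorem shows that no other representation avoids this competition.

**Theorem 5 (All MDPs).** Let the suprema below range over all MDPs with $k$ actions and state rewards in $[-1,1]$, including stochastic ones. Let the infima range over models with at most $n$ features.

1. For every $\rho>0$,
$$
\lim_{n\to\infty}\ \sup_M\ \inf_{\rho\text{-models with }\varepsilon_r=0}\ \delta^2=\Big(1-\frac{\rho^2}k\Big)_+ .
$$
2. Let $B_n^*=\sup_M\inf_{0\le\rho<1/\gamma}\inf_{\rho\text{-models}}B_\rho$. If $\gamma<1/\sqrt k$, then $B_n^*\to0$. If $\gamma\ge1/\sqrt k$, then $B_n^*=\gamma$ for every $n\ge1$.

The lower bounds already hold for finite, deterministic, strongly connected MDPs.

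Once $\gamma\ge1/\sqrt k$, no fixed number of features has a better worst-case return guarantee than the myopic model with its single feature.

## 5. Discussion

The closest work is that of Lehnert and Littman (2019) and its journal version (Lehnert and Littman, 2020). Like the bounds of Pires and Szepesvári (2016) and Asadi et al. (2018), their results convert the one-step errors of a given model into long-horizon errors. The results here instead minimize the one-step error over all representations of a given size. We are not aware of an earlier determination of this trade-off for linear action models.

Several papers study the size of a representation under other criteria. Le Lan et al. (2022) analyze generalization for features derived from the successor representation. Zheng et al. (2026) show that forward-backward representations of less than full dimension can incur large errors on some rewards. Our lower bounds hold for one fixed reward function, which the model may be tailored to. Kuang et al. (2026) approximate compact Lipschitz systems by linear dynamics on one-hot codes, and Mustakim and Lehnert (2026) obtain smaller abstractions by weighting errors with visitation frequencies. Du et al. (2020) prove sample-complexity lower bounds when an approximate representation is supplied. The obstruction in Theorem 1 remains with unlimited data and computation.

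The proofs use several classical ideas. Reward windows are weighted versions of the predictive representations of Littman et al. (2001). Replacing a vector-valued function by its pointwise norm is the idea behind the diamagnetic inequality (Kato, 1972; Dodziuk and Mathai, 2006). The relations between energy, Green functions, and hitting probabilities in Lemma 2 are standard (Lyons and Peres, 2016). The new step is Theorem 1, which turns these comparisons into a bound on the number of features that is sharp enough to give exact constants.

Some questions remain open. The constant for $d=1$ is determined only within $[8/27,2]$. The upper bounds for grids use wrap-around boundaries, and we do not claim them for grids with walls. Finally, the results concern worst-case rewards, and a particular reward function may admit far smaller models.

## 6. Conclusion

On Cayley MDPs with worst-case rewards, the accuracy that contractive model features can reach is set by how quickly random exploration finds new states. On wrap-around grids of dimension at least two, weighted reward windows are asymptotically optimal among all contractive models of sublinear size. Better training therefore cannot remove the limits in Corollary 1. Allowing slight expansion removes them on these grids. Over all MDPs, it yields vanishing return guarantees with a number of features independent of $|\mathcal S|$ exactly when $\gamma<1/\sqrt k$.

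## Appendix A. Proofs of Theoretical Results

**Proof of Lemma 1.** Index the features by the support of $\lambda$ and set $\phi_s(i)=\lambda(i)f_i(s)$. Let every $w^a$ be the unit vector of the root. Then $\varepsilon_r=0$ and $W=1$.

If $\lambda(\sigma_ai)>0$, define coordinate $i$ of $(P^a)^\top\phi$ to be $\min\{\rho,\lambda(i)/\lambda(\sigma_ai)\}\,\phi(\sigma_ai)$. Otherwise define it to be zero. Since $\sigma_a$ is injective, each row and column of $P^a$ has at most one nonzero entry, so $\|P^a\|\le\rho$. Coordinate $i$ of $\eta(s,a)$ equals $(\lambda(i)-\rho\lambda(\sigma_ai))_+f_{\sigma_ai}(s)$, which gives Eq. (4). ∎

The proof of Theorem 1 fixes the action matrices and treats the squared residual as a quadratic form in the features.

**Proof of Theorem 1.** Let $\mathcal F$ be the $nN$-dimensional Euclidean space of functions $f:X\to\mathbb R^n$. Define a positive semidefinite operator $L$ on $\mathcal F$ by

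$$
\langle f,Lf\rangle=\frac1k\sum_{(x,a,y)\in E}\|f(y)-(P^a)^\top f(x)\|^2,
$$

and put $Q=L+I/\tau$.

*Step 1: Comparison with scalar functions.* On every edge,
$$
\|f(y)-(P^a)^\top f(x)\|\ge(\|f(y)\|-\rho\|f(x)\|)_+ .
$$
Applying Eq. (5) to $\lambda(x)=\|f(x)\|$ gives $\|f(x)\|^2\le g_x\langle f,Qf\rangle$. For $z\in\mathbb R^n$, let $z_x\in\mathcal F$ equal $z$ at $x$ and zero elsewhere. Then

$$
\langle z_x,Q^{-1}z_x\rangle=\sup_{f\ne0}\frac{\langle z,f(x)\rangle^2}{\langle f,Qf\rangle}\le g_x\|z\|^2 .
$$

Let $w$ be any one of the vectors $w^a$, and define $J:\mathbb R^N\to\mathcal F$ by $(Jv)(x)=v(x)w$. Sum the last inequality over $x$, first with $z$ ranging over an orthonormal basis and then with $z=w$. This gives

$$
\operatorname{tr}Q^{-1}\le nNg,\qquad\|Q^{-1/2}J\|_F^2\le NgW^2. \tag{10}
$$

*Step 2: The features on the copies.* Let $\Phi:\mathbb R^q\to\mathcal F$ have as its $j$th column the function $x\mapsto\phi_{\iota_j(x)}/\sqrt q$. By Definitions 1 and 2,

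$$
W^2\operatorname{tr}(\Phi^\top L\Phi)\le N\bar\delta^2,\qquad J^\top\Phi=R+\Xi,\qquad\|\Xi\|_F^2\le N\varepsilon_r^2, \tag{11}
$$

where $\Xi$ collects the scaled reward errors. Put $K=(RR^\top)^{1/2}$. The polar decomposition gives a $q\times N$ matrix $O$ with $\|O\|\le1$ and $RO=K$.

Take a singular value decomposition of $Y=Q^{1/2}\Phi O$. Since $\dim\mathcal F\ge N$, it gives an orthonormal basis $v_1,\dots,v_N$ of $\mathbb R^N$, orthonormal vectors $u_i\in\mathcal F$, and numbers $s_i\ge0$ with $Yv_i=s_iu_i$. Set $\theta_i=\langle u_i,Q^{-1}u_i\rangle/\tau$. From $Q\succeq I/\tau$ and Eq. (10),

$$
0\le\theta_i\le1,\qquad\sum_i\theta_i\le\frac{nNg}\tau. \tag{12}
$$

Because $Q^{-1/2}LQ^{-1/2}=I-Q^{-1}/\tau$, we also have

$$
\sum_i(1-\theta_i)s_i^2=\operatorname{tr}(O^\top\Phi^\top L\Phi O)\le\operatorname{tr}(\Phi^\top L\Phi). \tag{13}
$$

*Step 3: Combining the bounds.* For each $i$,

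$$
v_i^\top Kv_i+v_i^\top\Xi Ov_i=v_i^\top J^\top\Phi Ov_i=\langle Q^{-1/2}Jv_i,Yv_i\rangle\le s_i\|Q^{-1/2}Jv_i\|.
$$

Multiply by $1-\theta_i$ and sum over $i$. By Cauchy–Schwarz, $(1-\theta_i)^2\le1-\theta_i$, and Eqs. (10), (11), and (13), the right side sums to at most $N\sqrt g\,\bar\delta$. Moreover, $\sum_i|v_i^\top\Xi Ov_i|\le\sqrt N\|\Xi\|_F\le N\varepsilon_r$. Therefore

$$
\operatorname{tr}K-\sum_i\theta_i\,v_i^\top Kv_i\le N\varepsilon_r+N\sqrt g\,\bar\delta .
$$

If $K=I$, Eq. (12) gives Eq. (6). If $\|K\|_F^2=N$, then

$$
\sum_i\theta_i\,v_i^\top Kv_i\le\Big(\sum_i\theta_i^2\Big)^{1/2}\|K\|_F\le N\sqrt{ng/\tau},
$$

which gives Eq. (7). ∎

**Proof of Lemma 2.** Pairing each edge with a reverse edge gives

$$
D_1(\lambda)=\frac1{2k}\sum_{(x,a,y)\in E}(\lambda(y)-\lambda(x))^2=\lambda^\top(I-P)\lambda .
$$

By Cauchy–Schwarz, $\lambda(x)^2\le G(x,x)\,\lambda^\top G^{-1}\lambda$. This is Eq. (5) with $g_x=G(x,x)$.

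On a Cayley MDP the diagonal of $G$ is constant. Let $h(y)$ be the probability that the stopped walk visits $y$, and write $V=V(\tau)$. The strong Markov property gives $h(y)=G(o,y)/G(o,o)$. The rows of $G$ sum to $\tau$, so $V=\sum_yh(y)=\tau/G(o,o)$. Consequently,

$$
D_1(h)\le h^\top G^{-1}h=\frac1{G(o,o)}=\frac V\tau .
$$

Put $\theta=V/n<1$ and $\lambda=(h-\theta)_+/(1-\theta)$. Then $\lambda(o)=1$, and at most $V/\theta=n$ states have $h>\theta$. The map from $h(y)$ to $\lambda(y)$ is $(1-\theta)^{-1}$-Lipschitz, which proves Eq. (9). ∎

**Proof of Theorem 2.** *Upper bound.* Apply Lemma 1 with $I=\Gamma$, $f_y(s)=r(sy^{-1})$, and $\sigma_ay=ya^{-1}$. The right side of Eq. (4), averaged over actions, is $D_1(\lambda)$. The claim follows from Eq. (9).

*Lower bound.* Use the whole Cayley graph as the pattern, with the $N=|\Gamma|$ copies $\iota_z(x)=zx$. Draw the rewards as independent uniform signs. The matrix $\Sigma=RR^\top$ has entries $\Sigma(x,y)=N^{-1}\sum_zr(zx)r(zy)$ and unit diagonal.

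For $x\ne y$, the product $r(zx)r(zy)r(z'x)r(z'y)$ has nonzero mean only if $\{zx,zy\}=\{z'x,z'y\}$. For each $z$ this holds for at most two values of $z'$, so $\mathbb E\,\Sigma(x,y)^2\le2/N$. Some reward function therefore has $\operatorname{tr}\Sigma^2\le3N$. Hölder's inequality,

$$
N=\operatorname{tr}\Sigma\le(\operatorname{tr}\Sigma^{1/2})^{2/3}(\operatorname{tr}\Sigma^2)^{1/3},
$$

then gives $\operatorname{tr}\Sigma^{1/2}\ge N/\sqrt3$. Eq. (7) with $g=\tau/V(\tau)$ and $n\le V(\tau)/12$ yields $\sqrt g\,\bar\delta\ge1/\sqrt3-1/\sqrt{12}=1/\sqrt{12}$. ∎

The grid world proofs use the diagonal Green function $G_d(\tau)$ of $\mathbb Z^d$. With $\omega(\xi)=1-\frac1d\sum_i\cos\xi_i$, Fourier inversion gives

$$
G_d(\tau)=\frac1{\pi^d}\int_{[0,\pi]^d}\frac{d\xi}{1/\tau+\omega(\xi)} .
$$

We need three standard estimates (see Spitzer, 1976).

- For $d=1$, the integral equals $(\tau^{-2}+2/\tau)^{-1/2}$, which is at most $\sqrt{\tau/2}$.
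- For $d=2$, the probability of being at the origin at time $2t\ge2$ is $\big(4^{-t}\binom{2t}t\big)^2$. It is at most $1/(\pi t)$ and asymptotic to this value. By Eq. (8), $G_2(\tau)\le1+\frac1\pi\ln(1+\tau)$, and $G_2(\tau)\sim\frac1\pi\ln\tau$ as $\tau\to\infty$.
- For $d\ge3$, $G_d(\tau)$ increases to $1/p_d$ as $\tau\to\infty$.

**Lemma 3 (Boxes).** Let the pattern be the box $\{0,\dots,\ell-1\}^d$ with all moves that stay inside it, so that $N=\ell^d$. A room with the Golay reward contains translated copies of this box with $RR^\top=I$. For every $\tau>0$,

$$
g=G_d(\tau)+\kappa_d(\ell)+\tau/N \tag{14}
$$

is a resistance bound at $(1,\tau)$. Here $\kappa_1=0$, $\kappa_2\le4$, and $\kappa_d(\ell)\to0$ as $\ell\to\infty$ for $d\ge3$.

**Proof.** View $u$ and $v$ as coefficient lists of polynomials. By the parallelogram identity, each doubling step doubles $|u(\zeta)|^2+|v(\zeta)|^2$ on the unit circle. This sum therefore equals $2\ell$. Inverting the discrete Fourier transform shows that the cyclic autocorrelations of $u$ and $v$ add up to $2\ell$ at shift zero and cancel at every other shift.

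Let $Z=\{0,\dots,\ell-1\}\cup\{2\ell,\dots,3\ell-1\}$. The length-$\ell$ windows of $c$ that start in $Z$ are exactly the cyclic shifts of $u$ and $v$. Hence

$$
\frac1{2\ell}\sum_{z\in Z}c(z+x)\,c(z+y)=\mathbf 1[x=y]\qquad(0\le x,y<\ell).
$$

Taking the product over coordinates shows that the translates of the box by $Z^d$ have $RR^\top=I$. They all lie in $\{0,\dots,4\ell-1\}^d$, so no wrap-around edge is used.

On the box, $I-P$ is the graph Laplacian divided by $2d$. Its eigenvalues are $\omega(\pi j/\ell)$ for $j\in\{0,\dots,\ell-1\}^d$, so

$$
\frac{\operatorname{tr}G}N=\frac1N\sum_j\frac1{1/\tau+\omega(\pi j/\ell)} .
$$

The term $j=0$ contributes $\tau/N$. Since $\omega$ increases in each coordinate on $[0,\pi]^d$, the terms with no zero coordinate contribute at most $G_d(\tau)$. For $d=1$ there are no other terms. For $d\ge2$, the inequality $\omega(\pi j/\ell)\ge2\|j\|^2/(d\ell^2)$ bounds the contribution of the remaining terms by

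$$
\kappa_d(\ell)=\frac{d^2}2\,\ell^{2-d}\sum_{j\in\{0,\dots,\ell-1\}^{d-1}\setminus\{0\}}\|j\|^{-2}.
$$

For $d=2$ this is at most $\pi^2/3<4$. For $d\ge3$ there are $O(t^{d-2})$ indices with largest coordinate $t$, so $\kappa_d(\ell)=O(\ell^{-1}\ln(2\ell))$. Lemma 2 completes the proof. ∎

**Proof of Theorem 3.** *Upper bounds.* Apply Lemma 1 with $I=\mathbb Z^d$, $f_y(s)=r((s-y)\bmod m)$, and $\sigma_ay=y-a$.

For $d=1$, take $\lambda(y)=(1-|y|/t)_+$ with $t=\lceil n/2\rceil$. It has $2t-1\le n$ nonzero values and gives $\delta^2\le1/t\le2/n$.

For $d\ge2$, take $\lambda$ from the proof of Lemma 2. It is invariant under permutations and sign changes of the coordinates, so the right side of Eq. (4) equals $D_1(\lambda)$ for every action. Choose $\tau=n$ if $d=2$ and $\tau=\sqrt n$ if $d\ge3$. In both cases $V(\tau)=\tau/G_d(\tau)=o(n)$. Eq. (9) gives $\delta^2\le(1+o(1))/G_d(\tau)$, which is the claimed bound.

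*Lower bounds.* Use Eq. (6) with the copies and the value of $g$ from Lemma 3, and recall that $\delta\ge\bar\delta$. Since $\ell>m/8$, the ratio $\alpha=n/N$ tends to zero.

- For $d=1$, choose $\tau=9n^2/2$. Then $g\le(3/2+o(1))n$ and $ng/\tau\le1/3+o(1)$. With $\varepsilon_r=0$, this gives $\delta^2\ge(8/27-o(1))/n$.
- For $d=2$, choose $\tau=n\ln n\cdot\min\{\alpha^{-1/2},\ln n\}$. Then $\ln\tau\sim\ln n$ and $\tau/N\le\sqrt\alpha\,\ln n$. Thus $g=(1/\pi+o(1))\ln n$ and $ng/\tau\to0$. With $\varepsilon_r=0$, this gives $\delta^2\ge(\pi-o(1))/\ln n$.
- For $d\ge3$, choose $\tau=\sqrt{nN}$. Then $\tau/N=n/\tau=\sqrt\alpha$, so $g\le1/p_d+o(1)$ and $ng/\tau\to0$. Hence

$$
\varepsilon_r+\delta/\sqrt{p_d}\ge1-o(1). \tag{15}
$$

Only transitions inside the room were used, which proves the last assertion. ∎

**Proof of Corollary 1.** For contractive models, $B_1=\varepsilon_r+H\delta$ and $b_T=\varepsilon_r+(T-1)\delta$. The derivation of Eq. (15) needs only $n=o(m^d)$, so it gives the first part. The numerical conditions follow from $p_3^{-1/2}<1.24<0.56/0.44$.

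In the second part, $\ell=m/4$ and $N=m^2/16$. Choose

$$
\tau=\min\{H^2N/2,\ e^{\pi(H^2/2-5)}-1\}.
$$

By Eq. (14), $g\le5+\frac1\pi\ln(1+\tau)+\tau/N\le H^2$. Eq. (6) then gives $B_1\ge1-nH^2/\tau$. Thus $B_1\le1/2$ forces $n\ge\tau/(2H^2)$. ∎

**Proof of Theorem 4.** *Upper bound.* Apply Lemma 1 on $\mathbb Z^d$ as above, with $\lambda(y)=\rho^{-\|y\|_\infty}$ for $\|y\|_\infty\le t$ and $\lambda(y)=0$ otherwise. There are $n=(2t+1)^d$ features. A term of Eq. (4) vanishes unless $y$ lies in this cube and $y-a$ does not. There are $(2t+1)^{d-1}$ such terms, each equal to $\rho^{-2t}$.

Since $1/\rho\le e^{-(1-\gamma)/2}$ and $1-\gamma\rho\ge(1-\gamma)/2$,

$$
B_\rho\le\frac2{1-\gamma}\,(2t+1)^{(d-1)/2}\,e^{-(1-\gamma)t/2}.
$$

This is at most $\varepsilon$ for $t=\big\lceil\frac C{1-\gamma}\ln\frac2{\varepsilon(1-\gamma)}\big\rceil$, where $C$ is a sufficiently large constant depending only on $d$.

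*Lower bound.* Use the Golay reward in which $\ell$ is the largest power of two not exceeding $1+H/d$. Then $4\ell\le m$, $\ell>H/(2d)$, and $d(\ell-1)\le H$.

Because $b_T$ is nondecreasing, Eq. (2) gives $B_\rho\ge\gamma^{T-1}b_T$. Also $\gamma^H=(1+1/H)^{-H}\ge1/e$. Hence $b_T\le e/4$ whenever $T-1\le H$.

For each $x$ in the box, fix a sequence of at most $H$ moves leading from the corner to $x$. By Eq. (1), there is a vector $y_x\in\mathbb R^n$ with $|\phi_z^\top y_x-r(z+x)|\le e/4$ for every $z$. The matrix $R$ of Lemma 3 is therefore within squared Frobenius distance $Ne^2/16<N/2$ of a matrix of rank at most $n$. All $N$ singular values of $R$ equal one, so this squared distance is at least $N-n$. Thus $n\ge N/2=\ell^d/2$. ∎

The last proof uses a window on the tree of action sequences for the upper bound. The lower bound uses an MDP whose state records its most recent actions.

**Proof of Theorem 5.** For an integer $m\ge1$, write $\nu=\rho^2/k$ and $S_m=1+\nu+\dots+\nu^{m-1}$.

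*Upper bound.* Let $\rho>0$, and let $I$ be the set of finite action sequences, with the empty sequence as the root. Let $f_u(s)$ be the expected reward of the state reached from $s$ by executing $u$, and let $\sigma_au=au$. Give a sequence of length $j$ the weight

$$
\lambda_j=\rho^{-j}\,\frac{\nu^j+\dots+\nu^{m-1}}{S_m}\quad(j<m),\qquad\lambda_j=0\quad(j\ge m).
$$

Then $\lambda_0=1$, and $\lambda_j-\rho\lambda_{j+1}=\rho^{-j}\nu^j/S_m$ for $j<m$. For every MDP, Lemma 1 gives a model with $\sum_{j<m}k^j$ features, $\varepsilon_r=0$, and

$$
\delta^2\le\sum_{j<m}k^j\rho^{-2j}\nu^{2j}/S_m^2=1/S_m. \tag{16}
$$

*The hard MDP.* Let the pattern be $X=\mathcal A^m\times\{1,\dots,m^2\}$. For $t<m^2$, action $a$ leads from $(u_1\cdots u_m,\,t)$ to $(u_2\cdots u_ma,\,t+1)$. Put $q=2^{|X|}$, and use the same transition rule on the state space $\mathcal A^m\times\mathbb Z_{qm^2}$. This MDP is finite, deterministic, and strongly connected. It consists of $q$ consecutive copies of the pattern. Assign each sign vector in $\{-1,1\}^X$ as the reward of one copy, so that $RR^\top=I$.

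*A resistance bound.* Assume $0\le\rho\le\sqrt k$. Fix $\lambda\ge0$ and a vertex $x$ whose second coordinate exceeds $m$. For $0\le j\le m$, let $U_j$ be the set of vertices that can reach $x$ in exactly $j$ steps. These sets are disjoint and $|U_j|=k^j$. For $j<m$, each vertex of $U_{j+1}$ has exactly one edge into $U_j$, and each vertex of $U_j$ receives $k$ such edges.

Let $\bar\lambda_j$ be the mean of $\lambda$ on $U_j$. Let $D^{(j)}$ be the contribution of the $k^{j+1}$ edges from $U_{j+1}$ to $U_j$ to $D_\rho(\lambda)$. Averaging over these edges and applying Cauchy–Schwarz gives

$$
\bar\lambda_j-\rho\bar\lambda_{j+1}\le k^{-j/2}\sqrt{D^{(j)}} .
$$

By disjointness, some $i\in\{1,\dots,m\}$ has $\sum_{y\in U_i}\lambda(y)^2\le\|\lambda\|^2/m$. For this $i$ we have $\rho^i\bar\lambda_i\le\nu^{i/2}\|\lambda\|/\sqrt m\le\|\lambda\|/\sqrt m$. Telescoping yields

$$
\lambda(x)=\sum_{j<i}\rho^j(\bar\lambda_j-\rho\bar\lambda_{j+1})+\rho^i\bar\lambda_i\le\sum_{j<m}\nu^{j/2}\sqrt{D^{(j)}}+\frac{\|\lambda\|}{\sqrt m}.
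$$

By Cauchy–Schwarz, Eq. (5) holds with $g_x=S_m+\tau/m$. The other vertices form a fraction $1/m$ of $X$ and satisfy Eq. (5) with $g_x=\tau$. Thus $S_m+2\tau/m$ is a resistance bound.

Choose $\tau=\sqrt m\,S_m$ in Eq. (6). For every $\rho\le\sqrt k$, every $\rho$-model of this MDP with at most $n$ features satisfies

$$
\varepsilon_r+\delta\sqrt{(1+2/\sqrt m)\,S_m}\ \ge\ 1-\frac{3n}{\sqrt m}. \tag{17}
$$

*Part 1.* As $m\to\infty$, $1/S_m$ converges to $(1-\nu)_+$. Eq. (16) gives the upper bound on the limit. For $\nu<1$, letting $m\to\infty$ in Eq. (17) gives the matching lower bound for each fixed $n$. For $\nu\ge1$ the lower bound is trivial.

*Part 2.* If $\gamma<1/\sqrt k$, choose $\rho=\sqrt k$. Eq. (16) gives $\delta^2\le1/m$, so $B_n^*\to0$.

If $\gamma\ge1/\sqrt k$, every $\rho<1/\gamma$ satisfies $\nu\le(\gamma\rho)^2<1$. Hence $S_m\le(1-\gamma^2\rho^2)^{-1}\le(1-\gamma\rho)^{-2}$, and Eq. (17) gives

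$$
B_\rho\ge\gamma\big(\varepsilon_r+\delta\sqrt{S_m}\big)\ge\gamma\,\frac{1-3n/\sqrt m}{\sqrt{1+2/\sqrt m}} .
$$

Neither the MDP nor the right side depends on $\rho$. Letting $m\to\infty$ shows $B_n^*\ge\gamma$, and the myopic model shows $B_n^*\le\gamma$. ∎
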